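# The Round Complexity of Making Every Hot and Cold Feature Stationary in Convex Federated Submodel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated submodel optimization, each client trains only the parameters of its own features, and the heat of a feature is the number of clients that involve it. Ding et al. showed that rescaling updates by heat removes the dispersion of heat from the condition number in locally convex regions. We ask whether dispersion can also be removed from the number of rounds when *every* feature must become nearly stationary, and we determine the price.

Consider smooth convex losses of unrestricted dimension whose sum has a minimizer with bounded feature blocks. Let $h$ be the total heat divided by the smallest heat, and let $\varepsilon$ be the relative accuracy. For small $\varepsilon$, large $h$, and each fixed number $M\ge2$ of features, the minimax number of rounds is

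$$\Theta\Big(\min\big\{h^{1/4}\varepsilon^{-1/2},\ \varepsilon^{-2^{M-2}}\big\}\Big).$$

Thus each additional feature squares the best dispersion-free guarantee. About $\log\log h$ features already force $h^{1/4}\varepsilon^{-1/2}$ rounds. The lower bound covers all randomized algorithms, even with full participation, exact gradients, and any dimension-independent number of local queries. Quadratic losses, in contrast, need only $O(M/\varepsilon)$ rounds.

## 1 Introduction

Federated learning [2] trains a shared model on data that stay with the clients. When the model has a large embedding table, a client works only with a submodel [3]. Some features are then hot, because many clients involve them, and others are cold. Ding et al. [1] observed that federated averaging moves cold parameters slowly, and proposed FedSubAvg, which rescales each aggregated update by the inverse heat. Under a two-sided bound on the local Hessians, they proved that the rescaled objective has a dispersion-free condition number in locally convex regions. They also bounded a heat-weighted sum of squared feature gradients. A related count, the minimum covering index, governs the guarantees for pruned models in [4].

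A heat-weighted sum gives the least weight to the cold features that motivate the method, so it can be small while a cold feature is far from stationary. The natural strengthening is a guarantee for each feature separately. Known lower bounds leave room for this at no extra cost. Making the gradient of a smooth convex function small takes $\Theta(\varepsilon^{-1/2})$ queries from a bounded distance, and $\Theta(\varepsilon^{-1})$ queries from a bounded value gap [5–8]. The round lower bounds of [9, 11] concern objective values in a fully shared model. None of these bounds involves heat, and we know of no earlier heat-dependent lower bound for per-feature stationarity.

We show that the strengthening is costly even for convex losses. An error in one feature can force a colder feature to move roughly the square of that distance before it becomes stationary. The effect repeats at each level of heat. We turn it into a lower bound, and give an algorithm showing that nothing worse can happen.

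Our contributions are listed below. They assume smooth convex losses, a minimizer with bounded blocks, and unrestricted dimension, with $\varepsilon$ below and $h$ above absolute constants.

- We prove that $\Omega(\min\{h^{1/4}\varepsilon^{-1/2},(c/\varepsilon)^{2^{M-2}}\})$ rounds are necessary with $M\ge2$ features, where $c>0$ is absolute.
- We match this bound for every fixed $M$ with an algorithm that freezes features from hot to cold. For $M\ge2+\log_2\log_2h$, the complexity is $\Theta(h^{1/4}\varepsilon^{-1/2})$ with absolute constants.
- For a sufficiently large local condition number $\kappa$, any number of features, and $\varepsilon\ge1/(\kappa h)$, we show that the complexity is $\Theta(\sqrt\kappa\log(1+h^{1/4}/\sqrt{\kappa\varepsilon}))$. Dispersion therefore remains even in the well-conditioned setting of [1].

## 2 Problem Formulation

**Optimization Objective.** The model is $x=(x_1,\dots,x_M)$, where $x_m\in\mathbb R^{d_m}$ is the parameter block of feature $m$. Client $i\in[N]$ involves the features in $S(i)\subseteq[M]$. The heat $n_m\ge1$ is the number of clients that involve $m$. Put

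$$F(x)=\sum_{i=1}^Nf_i(x_{S(i)}),\qquad g_m(x)=\frac1{n_m}\nabla_mF(x).$$

The vector $g_m$ is the average local gradient among the clients that involve $m$. With one local step, the expected FedSubAvg update of $x_m$ is $-g_m$ times the learning rate.

**Assumption 1 (Local Curvature).** Each $f_i$ is $L$-smooth and $(L/\kappa)$-strongly convex in $x_{S(i)}$. The value $\kappa=\infty$ means convexity.

**Assumption 2 (Bounded Minimizer).** $F$ has a minimizer $x^*$ with $\|x_m^*\|\le B$ for every $m$.

A model $x$ is *uniformly $\varepsilon$-stationary* if $\max_m\|g_m(x)\|\le\varepsilon LB$, where $0<\varepsilon\le1$. Rescaling changes $L$ and $B$ without changing the problem, so we take $L=B=1$ in all upper bounds.

**Heat Dispersion.** We call $\sum_mn_m/n_{\min}$ the *total dispersion*. It lies between the dispersion $n_{\max}/n_{\min}$ of [1] and $M$ times that ratio. In our hard instances the two differ by a factor of at most 2.

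Let $\|x\|_n^2=\sum_mn_m\|x_m\|^2=\sum_i\|x_{S(i)}\|^2$. In the corresponding inner product, $F$ is $L$-smooth and $(L/\kappa)$-strongly convex, and its gradient is $g$. This is the preconditioning observation of [1]. The stationarity measure of [1] is $\|g\|_n^2/N$.

**Algorithms and Round Complexity.** An algorithm knows the index sets, the dimensions, and all parameters. In each round, every client receives a shared random seed and everything observed by all clients in earlier rounds. It then makes up to $I$ adaptive queries to $(f_i,\nabla f_i)$ at arbitrary points. The output is any measurable function of the seed and the observations. FedSubAvg with exact local gradients is a special case, under any client sampling rule.

Let $\mathcal R(\varepsilon,h,M,\kappa)$ be the least $R$ for which some finite $I$ has the following property. For all dimensions, and all index sets with at most $M$ features and total dispersion at most $h$, some $R$-round algorithm returns a uniformly $\varepsilon$-stationary model with probability at least $1/2$ on every instance satisfying Assumptions 1 and 2. Throughout,

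$$W=h^{1/4}\varepsilon^{-1/2}.$$

## 3 Algorithm Design

We first show how an error grows as it passes to colder features, and then design an algorithm around this growth.

### 3.1 Error Amplification Toward Cold Features

**Example 1.** A hot scalar feature has optimal value $0$ but currently equals $a\ge2\varepsilon$. The clients of a colder scalar feature $x$ have loss $\frac12(a-x/v)^2$. Its smoothness constant in $(a,x)$ is at most 2 for every $v\ge1$. The average gradient of $x$ has magnitude $|a-x/v|/v$. If the constant $v$ equals $a/(2\varepsilon)$, this is at most $\varepsilon$ only when $x\ge a^2/(4\varepsilon)$.

Iterating the example suggests distances of order $1,\varepsilon^{-1},\varepsilon^{-3},\varepsilon^{-7},\dots$. This is only motivation, since an algorithm might repair the first error cheaply. Appendix A rules that out with a non-quadratic term that hides where the repair lies.

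### 3.2 Federated Submodel Freezing

We use two known facts about a convex $L'$-smooth function $\Phi$ with a minimizer $\bar x$ on a Euclidean space.

- **(F1)** With $t$ gradients, the accelerated gradient method attains $\Phi(x^t)-\Phi(\bar x)\le2L'\|x^0-\bar x\|^2/t^2$ [12, 13]. If $\Phi$ is $\lambda$-strongly convex, $\lceil\sqrt{8L'/\lambda}\rceil$ gradients therefore halve the gap.
- **(F2)** With $t$ gradients, the method OGM-G attains $\|\nabla\Phi(x^t)\|^2\le4L'(\Phi(x^0)-\Phi(\bar x))/t^2$ [7, Theorem 6.1].

Unless stated otherwise, we apply them in the norm $\|\cdot\|_n$. Each gradient costs one round. The *joint method* starts at $0$, runs $\lceil2W\rceil$ steps of (F1) on $F$, and then runs as many steps of (F2). This concatenation is due to [8].

To remove $h$, we regularize, as in [14], but with a different strength for each feature. Let $M\ge2$ and $n_1\ge\dots\ge n_M$. Set $a_1=2\sqrt M$, and for $k\ge2$ set

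$$b_k=2M^2a_{k-1}^2,\qquad a_k=8b_k/\varepsilon.$$

Define

$$\lambda_k=\frac{\varepsilon}{2a_k},\qquad \tau=\frac{\lambda_M}{16},\qquad \Phi(x)=F(x)+\frac12\sum_k\lambda_kn_k\|x_k\|^2.$$

The function $\Phi$ is 2-smooth and $\lambda_M$-strongly convex. On $\{x_M=0\}$ it is $\lambda_{M-1}$-strongly convex.

> **Algorithm 1: Federated Submodel Freezing**
>
> 1. If $n_M>\lambda_1n_1$, run the joint method with $h=M/\lambda_1$ and stop.
> 2. Let $p$ be the least index with $\tau n_p\le n_M$. Set $y^0=0$.
> 3. For $k=1,\dots,p$, let $\mathcal X_k=\{x:x_{<k}=y^{k-1}_{<k},\ x_M=0\}$. Starting from $(y^{k-1}_{<k},0)$, halve the gap of $\Phi$ on $\mathcal X_k$ a total of $\lceil\log_2(b_M/\tau)\rceil$ times using (F1). Call the result $y^k$.
> 4. Let $\mathcal Y=\{x:x_{<p}=y^p_{<p}\}$. Starting from $y^p$, run $\lceil2\lambda_M^{-1/2}\rceil$ steps of (F2) for $\Phi$ on $\mathcal Y$. Return the result $\hat x$.

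Line 3 settles the hotter features one at a time while the coldest stays at zero. Line 4 releases the coldest feature, together with those whose heat is close enough to be disturbed by it.

## 4 Theoretical Analysis

Below, $c,C,\varepsilon_0,h_0,\kappa_0$ are positive absolute constants, and $C_M$ depends only on $M$.

### 4.1 A Lower Bound for All Algorithms

**Theorem 1.** Let $\varepsilon\le\varepsilon_0$, $h\ge h_0$, $2\le M\le\infty$, and $1\le\kappa\le\infty$. Then

$$\mathcal R(\varepsilon,h,M,\kappa)\ \ge\ c\min\Big\{W,\ (c/\varepsilon)^{2^{M-2}},\ \sqrt\kappa\Big\}.$$

*Proof.* See Appendix A. ∎

The hard instances have nested submodels, and their hottest feature is shared by all clients, like a dense layer. The smallest heat can be any even number. The losses satisfy the bounded Hessian assumption of [1], with no concave clients.

### 4.2 Matching Convergence Guarantees

**Theorem 2.** Under Assumptions 1 and 2 with $\kappa=\infty$, the joint method returns a uniformly $\varepsilon$-stationary model in $CW$ rounds. For $M\ge2$, Algorithm 1 does so in $C_M\varepsilon^{-2^{M-2}}$ rounds, whatever the heats. Consequently, for $\varepsilon\le\varepsilon_0$ and $h\ge h_0$:

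1. For each fixed $M\ge2$, $\ \mathcal R(\varepsilon,h,M,\infty)=\Theta_M(\min\{W,\varepsilon^{-2^{M-2}}\})$.
2. For $M\ge2+\log_2\log_2h$, $\ \mathcal R(\varepsilon,h,M,\infty)=\Theta(W)$ with absolute constants.

*Proof.* See Appendix B. ∎

With two, three, four, and five features, the best dispersion-free guarantees are thus of order $\varepsilon^{-1},\varepsilon^{-2},\varepsilon^{-4}$, and $\varepsilon^{-8}$. With an unrestricted number of features there is none. By comparison, (F1) and (F2) reach the heat-weighted target $\|g\|_n^2\le\varepsilon^2\sum_mn_m$ in $O(\varepsilon^{-1/2})$ rounds for all heats.

### 4.3 Strongly Convex and Quadratic Losses

**Theorem 3.** Let $\kappa_0\le\kappa<\infty$, $h\ge h_0$, and $1/(\kappa h)\le\varepsilon\le\varepsilon_0$. Then

$$\mathcal R(\varepsilon,h,\infty,\kappa)=\Theta\big(\sqrt\kappa\,\log(1+W/\sqrt\kappa)\big).$$

*Proof.* See Appendix C. ∎

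For fixed $\kappa$ and $\varepsilon$, the complexity grows as $\sqrt\kappa\log h$, although the preconditioned condition number is at most $\kappa$.

**Proposition 1.** If Assumptions 1 and 2 hold and every $f_i$ is quadratic, then $O(M/\varepsilon)$ rounds suffice for all heats.

*Proof.* See Appendix D. ∎

This proposition is elementary and is included for contrast. For scalar blocks, the task is box-constrained $\ell_\infty$ regression, for which sharper methods exist [15, 16]. With $M\approx\log\log h$ and fixed $\varepsilon$, quadratics need $O(\log\log h)$ rounds, while general convex losses need $\Theta(h^{1/4})$. The quadratic instances behind [5, 6, 9] therefore cannot yield Theorem 1.

## 5 Conclusion

We determined the cost of making every feature stationary in smooth convex federated submodel optimization. Heat correction removes dispersion from the condition number, but no algorithm removes it from this cost when the number of features is unrestricted.

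The results are worst-case and high-dimensional, and the constants are not optimized. They do not impose the uniform gradient bound of [1], and they do not address its stochastic non-convex rate. The extra cost of partial participation and the sharp size of $C_M$ are left open.

## References

[1] Y. Ding, C. Niu, F. Wu, S. Tang, C. Lv, Y. Feng, G. Chen. Federated submodel optimization for hot and cold data features. NeurIPS, 2022. arXiv:2109.07704.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] C. Niu et al. Billion-scale federated learning on mobile clients: A submodel design with tunable privacy. MobiCom, 2020.

[4] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023.

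[5] A. Nemirovski. Information-based complexity of linear operator equations. J. Complexity, 1992.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: First-order methods. Math. Program., 2021. arXiv:1711.00841.

[7] D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl., 2021. arXiv:1803.06600.

[8] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw., 2021.

[9] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[11] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

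[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.

[14] Y. Nesterov. How to make the gradients small. Optima 88, 2012.

[15] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.

[16] A. Sidford, K. Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. FOCS, 2018.

## Appendix A. Proof of Theorem 1

### A.1 Proof Sketch

The instance has three parts.

- Hot *key* features contain chains that take many rounds to solve.
- Until the keys are found, a *lock* pushes a sequence of *lever* features away from their optimal value $0$, as in Example 1.
- The coldest lever contains one more chain, which cannot absorb this push in few rounds.

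Several tools are borrowed. The chains are Nesterov's [12], and weakening a chain's first link appears in [6]. Splitting links by parity is from [9]. Flat regions combined with random directions are from [10, 11]. The new ingredients are the lock and the levers.

Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac14]$ and 0 on $[\frac12,\infty)$. Put $A=2\sup|\psi''|$, and fix a power of two $P\ge\max\{\exp(10),400(A+1)\}$. Theorems 1 and 3 both use the following statement.

**Proposition 2.** There is an absolute constant $L_0$ with the following property. Let $Y\ge1$ and $T\ge P$ be powers of two, let $\ell\ge1$ be an integer, and let $n\ge2$ be even. Put $\beta=1/(8Y)$, and let $q$ be the least positive integer with $8^{q+1}Y^{2^q}\ge T^2$.

Then there are index sets with $2\ell+q-1$ features, smallest heat $n$, and total dispersion at most $P^{2\ell}\lceil\beta^2T^4\rceil$. For every $I$, they carry a distribution of instances with $L=L_0$, $B=2$, and $\kappa=2L_0PT^2$. On this distribution, every algorithm with fewer than $\ell T$ rounds leaves some feature with average gradient of norm above $\beta/1200$, with probability at least $9/10$.

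### A.2 Additional Notations

**Scales.** Let $k=q+\ell-1$ and $J=k+\ell T$. For $1\le m\le k$, define

$$e_m=\begin{cases}8^{m+1}Y^{2^m},&m<q,\\ P^{m-q}T^2,&m\ge q,\end{cases}\qquad\gamma_m=\beta^2e_m,\qquad v_m^2=\begin{cases}2^m\gamma_{m+1},&m<q,\\ T\gamma_m,&m\ge q.\end{cases}$$

The $e_m$ are strictly increasing powers of two. Also $e_1=\min\{T^2,\beta^{-2}\}$, and $e_{m+1}\le e_m^2/8^m$ for $m<q$.

Define weights $\alpha_j=2^{j-1}$ for $j\le q$, $\ \alpha_j=1$ for $q<j\le k$, and $\alpha_j=T$ for $k<j\le J$. With $v_0=1$, we have

$$\alpha_m\gamma_m\le\min\{v_{m-1}^2,v_m^2\}\qquad(1\le m\le k).\tag{1}$$

This follows from $\gamma_1\le1$, $P\le T$, and $2^{q-1}\le T$. The last inequality holds because $T^2>8^q$ when $q\ge2$.

**Heats.** The key features are $y_1,\dots,y_\ell\in\mathbb R^d$. The lever features are $x_1,\dots,x_{k-1}\in\mathbb R$ and $x_k=(x_k',x_k'')\in\mathbb R\times\mathbb R^d$. We write $X$ for the full model. The heats of $y_a$ and $x_m$ are

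$$N_a=nP^{2\ell-a}\lceil\beta^2T^4\rceil,\qquad n_m=ne_k/e_m.$$

Put $E=n\beta^2P^{\ell-1}T^2$. Then

$$n_m\gamma_m=E,\qquad N_\ell\ge PT^2E,\qquad n_1=nP^{\ell-1}\max\{1,\beta^2T^2\}\le N_\ell/P.$$

All heats are even, and they fall by a factor of at least 2 at each step of the list $y_1,\dots,y_\ell,x_1,\dots,x_k$. The total dispersion $h$ is therefore at most $2N_1/n\le P^{2\ell}\lceil\beta^2T^4\rceil$. There are $N=N_1$ clients, and client $i$ involves exactly the features of heat at least $i$.

**Coordinates.** Draw independent uniformly random orthonormal systems in $\mathbb R^d$: one system $(u_{a,j})_{j\le2T}$ for each $a\le\ell$, and one system $(w_j)_{j\le\ell T}$. For the keys, set

$$p_{a,j}=\sqrt T\langle u_{a,j},y_a\rangle,\qquad z_a=\frac1T\sum_{j=T+1}^{2T}p_{a,j},\qquad p_{1,0}=1,\qquad p_{a+1,0}=1-\psi(z_a).$$

Each $z_a$ is linear with a gradient of norm 1. For the levers, set

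$$\zeta_0=\psi(z_\ell),\qquad\zeta_m=\frac{x_m}{v_m}\ \ (1\le m<k),\qquad\zeta_k=\frac{x_k'}{v_k},\qquad\zeta_{k+j}=\frac{\langle w_j,x_k''\rangle}{v_k}.$$

**Links.** Let $\delta=1/(40J\exp(4\ell+1))$. Let $\phi$ be even with $\phi(0)=\phi'(0)=0$. On $[0,\infty)$, let $\phi''$ equal 1 on $[2\delta,1+2\delta]$, vanish outside $(\delta,1+3\delta)$, and be linear on the two remaining intervals.

Then $\phi$ is convex and $C^2$, vanishes on $[-\delta,\delta]$, and satisfies $\min\{t-2\delta,1\}\le\phi'(t)\le2$ for $t\ge0$. Consequently,

$$\phi(t)\ge s(|t|-2\delta)-s^2/2\qquad\text{for all }s\in[0,1],\tag{2}$$

$$|\phi'(t)|<1\ \Longrightarrow\ |t|\le|\phi'(t)|+2\delta.\tag{3}$$

**Losses.** Let $\theta_1=T^{-2}$, and $\theta_j=T^{-1}$ for $j\ge2$. The function $H_i$ is the sum of the following terms. Congruences are modulo 2.

1. For each key $y_a$ of client $i$, the links $2\theta_j\phi(p_{a,j}-p_{a,j-1})$ with $j\in[2T]$ and $j\equiv i$. For $a\ge2$, the link $j=1$ comes with the extra term $AT^{-2}\|y_{a-1}\|^2$.
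2. For each lever $x_m$ of client $i$, the link $\alpha_m\gamma_m\phi(\zeta_m-\zeta_{m-1})$. The link $m=1$ is the lock, and comes with the extra term $\frac A2\gamma_1\|y_\ell\|^2$.
3. If client $i$ involves $x_k$, the links $2T\gamma_k\phi(\zeta_{k+j}-\zeta_{k+j-1})$ with $j\in[\ell T]$ and $j\equiv i$.

Let $\mu=1/(PT^2)$ and $\varrho=\sqrt{2\ell}+2\sqrt h/\mu$. Define the cutoff $\chi(V)=\psi(\Lambda^{-1}\log(\|V\|/\varrho))$, with $\chi(0)=1$, and set

$$f_i=\chi(X_{S(i)})\,H_i+\frac\mu2\|X_{S(i)}\|^2.$$

We choose $\Lambda\ge1$ in Lemma 1, and then $d$ in Lemma 4. On the ball $\|X\|\le\varrho$, summing over clients gives

$$F=\sum_{a=1}^\ell N_a\Big[\sum_{j=1}^{2T}\theta_j\phi(p_{a,j}-p_{a,j-1})+\frac{\nu_a}2\|y_a\|^2\Big]+E\sum_{j=1}^J\alpha_j\phi(\zeta_j-\zeta_{j-1})+\frac\mu2\sum_{m=1}^kn_m\|x_m\|^2.\tag{4}$$

Here $\nu_a=(A+1)\mu$ for $a<\ell$, and $\nu_\ell=\mu+AE/N_\ell$. In all cases $0<\nu_a\le1/(400T^2)$.

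### A.3 Key Lemmas

**Lemma 1.** There are an absolute $L_0$ and a $\Lambda$ independent of $d$ such that all eigenvalues of $\nabla^2f_i$ lie in $[\mu/2,L_0]$ everywhere.

*Proof.* Treat each link together with its extra term, if it has one. A link without $\psi$ is convex. A link with $\psi$ is a positive multiple of $\phi(\xi\pm\psi(z_a))+\frac A2\|y_a\|^2$, with $\xi$ affine. The only part of its Hessian that can be negative is $\pm\phi'\psi''\nabla z_a\nabla z_a^\top$. This acts on $y_a$ and has norm at most $A$, so the link is convex.

Links without $\psi$ have Hessian norm at most 4. This follows from $\theta_jT\le1$, from (1), and from $v_k^2=T\gamma_k$ for the three types respectively. By the same facts, links with $\psi$ have Hessian norm at most $2(1+\sup|\psi'|^2+2A)$.

Split the links of $H_i$ into six groups:

- type 1 with $j\ge2$;
- type 1 with $j=1$, in two groups by the parity of $a$;
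- type 2, in two groups by the parity of $m$;
- type 3.

Links in one group depend on mutually orthogonal subspaces. The eigenvalues of $\nabla^2H_i$ therefore lie in $[0,L_0-1]$ for an absolute $L_0$.

The numbers $H_i(0)$ and $\|\nabla H_i(0)\|$ do not depend on $d$ or on the random vectors. So at radius $r\ge1$ we have $|H_i|=O(r^2)$ and $\|\nabla H_i\|=O(r)$, uniformly in both. The derivatives of $\chi$ vanish for $r\le\varrho$. Elsewhere, $\|\nabla\chi\|=O(1/(\Lambda r))$ and $\|\nabla^2\chi\|=O(1/(\Lambda r^2))$. The product rule gives

$$\|\nabla^2(\chi H_i)-\chi\nabla^2H_i\|=O(1/\Lambda).$$

Choose $\Lambda$ so that this is at most $\mu/2$. Since $0\le\chi\le1$ and $3\mu/2\le1$, the claim follows. ∎

**Lemma 2.** The minimizer of $F$ is $X^*=(y_1^*,\dots,y_\ell^*,0,\dots,0)$, with $\|y_a^*\|^2\le2$.

*Proof.* Let $y_a^*$ minimize the $a$-th bracket in (4), with $p_{a,0}$ replaced by 1. At $T^{-1/2}\sum_ju_{a,j}$, this bracket equals $\nu_a$. Hence $\|y_a^*\|^2\le2$. Moreover, the increments $\Delta_j=p_{a,j}-p_{a,j-1}$ at $y_a^*$ satisfy $\sum_j\theta_j\phi(\Delta_j)\le\nu_a$.

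Apply (2) to the $j$-th term with $s=1/(24T^2\theta_j)$. Since $\sum_j\theta_j^{-1}\le3T^2$, we obtain

$$\sum_j|\Delta_j|\le4T\delta+24T^2\nu_a+\frac1{16}<\frac14.$$

So $z_a\ge3/4$ for every $a$. In a neighborhood of $X^*$ we therefore have $p_{a,0}=1$ and $\zeta_0=0$. Since $\|X^*\|<\varrho$, formula (4) applies there. Each bracket is minimized at $X^*$, and the other terms are nonnegative and vanish at $X^*$. Thus $X^*$ is a local minimizer of the strongly convex function $F$. ∎

**Lemma 3.** Let $\eta$ be the largest norm of a feature's average gradient at $X$. Then $\eta>\beta/1200$ in each of the following cases:

- (a) $\|X\|\ge\varrho$;
- (b) $\|X\|<\varrho$, $\ z_\ell\le1/4$, and $|\zeta_J|\le\delta$.

*Proof.* In case (a), strong convexity gives

$$\sqrt{hn}\,\eta\ge\|g\|_n\ge\frac\mu2\sqrt n\,\|X-X^*\|\ge\sqrt{hn},$$

so $\eta\ge1$.

In case (b), we have $\zeta_0=1$. Suppose that $\eta\le\beta/1200$. For $1\le j\le J$, put $t_j=\alpha_j\phi'(\zeta_j-\zeta_{j-1})$ and $\omega_j=\mu v_m^2/\gamma_m$, where $m=\min\{j,k\}$. Put $t_{J+1}=0$. By (4),

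$$r_j:=\frac1E\frac{\partial F}{\partial\zeta_j}=t_j-t_{j+1}+\omega_j\zeta_j.\tag{5}$$

We first bound the residuals $r_j$. The identity $E=n_m\gamma_m$ and the Cauchy–Schwarz inequality give

$$|r_m|\le\eta\frac{v_m}{\gamma_m}\quad(m<k),\qquad\sum_{j=k}^J|r_j|\le\sqrt{\ell T+1}\;\eta\frac{v_k}{\gamma_k}.$$

For $m<q$, the bounds $e_{m+1}\le e_m^2/8^m$ and $e_m<T^2$ yield

$$v_m/\gamma_m\le2^{-m}/\beta,\qquad \omega_m\le\mu e_m4^{-m}\le4^{-m}.$$

For $m\ge q$, we have $v_m/\gamma_m=\beta^{-1}T^{-1/2}P^{-(m-q)/2}$. For all $j\ge q$, we have $\omega_j=\mu T\le1/T$.

Let $\Pi_j=\exp\sum_{l\le j}(\alpha_l^{-1}+\omega_l)$, with $\Pi_0=1$. These estimates give

$$\Pi_q\le\exp(3),\qquad\Pi_{q+a}\le\exp(3+2a)\quad(0\le a<\ell),\qquad\Pi_J\le\exp(4\ell+1).$$

Using $\sqrt P\ge\exp(5)$, we obtain

$$\sum_j\Pi_j|r_j|\le\frac\eta\beta\Big(\exp(3)+\sum_{a\ge0}\exp(3-3a)+\sqrt{2\ell}\exp(6-\ell)\Big)\le\frac{300\eta}\beta\le\frac14.$$

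By the choice of $\delta$, the numbers $\Sigma_j=\Pi_J\delta+\sum_{l>j}\Pi_l(|r_l|+2\delta)$ are therefore all at most $1/2$.

We now work backward from the cold end. Put $Z_j=\max\{|\zeta_j|,|t_{j+1}|\}$. We claim that $\Pi_jZ_j\le\Sigma_j$ for $j=J,\dots,0$. The case $j=J$ is the hypothesis on $\zeta_J$.

Assume the claim for some $j\ge1$, and put $U=(1+\omega_j)Z_j+|r_j|$. By (5), $U\ge\max\{|t_j|,|\zeta_j|\}$. Also,

$$\Pi_{j-1}\big[(1+\alpha_j^{-1})U+2\delta\big]\le\Pi_j(Z_j+|r_j|+2\delta)\le\Sigma_{j-1}\le\tfrac12.$$

In particular $|t_j|/\alpha_j<1$, so (3) gives $|\zeta_{j-1}|\le|\zeta_j|+|t_j|/\alpha_j+2\delta$. Hence $Z_{j-1}\le(1+\alpha_j^{-1})U+2\delta$, which proves the claim for $j-1$.

At $j=0$, the claim gives $1=\zeta_0\le1/2$, a contradiction. ∎

**Lemma 4.** For every $I$ there is a $d$ such that the output of any algorithm with fewer than $\ell T$ rounds falls under case (a) or (b) of Lemma 3 with probability at least $9/10$.

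*Proof.* Write a round number as $r=(a-1)T+s$, with $1\le s\le T$. Define the *truncated loss* of a client in round $r$ by making three changes to $f_i$:

- delete the type 1 links $(a,j)$ with $j>s$, and all type 1 links $(b,j)$ with $b>a$;
- delete the type 3 links with $j>r$;
- replace $\zeta_0$ by 1.

The quadratic terms and the cutoff are kept. Consider the run in which truncated losses answer all queries.

For client $i$, let $r'\in\{r-1,r\}$ have the parity of $i$, and put $s'=s-(r-r')$. Since $T$ is even, $s'$ also has the parity of $i$. Call the following vectors *visible* to client $i$ in round $r$, and call the others *hidden*:

$$u_{b,j}\ \ (b<a),\qquad u_{a,j}\ \ (j\le s'),\qquad w_j\ \ (j\le r').$$

The client's current truncated loss depends only on visible vectors. So do all truncated losses of earlier rounds. Each of its queries is therefore a function of the seed and the visible vectors.

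Conditionally on these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-2\ell T$. At a query of norm at most $\varrho\exp(\Lambda)$, the corresponding coordinate $p_{b,j}$ or $\zeta_{k+j}$ thus has conditional second moment at most

$$\frac{\max\{T,v_k^{-2}\}\,\varrho^2\exp(2\Lambda)}{d-2\ell T}.$$

The same bound applies to the output, for the vectors hidden from all clients in all rounds. These include $w_{\ell T}$ and all $u_{\ell,j}$ with $j>T$.

The number of pairs of a point and a hidden vector is bounded independently of $d$. Apply Chebyshev's inequality and a union bound. For large $d$, with probability at least $9/10$, every hidden coordinate of every such point has absolute value below $\delta/2$.

On this event, consider a query of norm at most $\varrho\exp(\Lambda)$. We have $|z_b|<1/4$ for all $b\ge a$. So near the query, $\zeta_0=1$ and $p_{b,0}=0$ for $b>a$. By parity, the client's deleted links $(a,j)$ have $j\ge s'+2$, and its deleted type 3 links have $j\ge r'+2$. Both endpoints of every deleted link are therefore hidden coordinates or zero, and the link vanishes near the query.

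Near a query of larger norm, $\chi=0$. In both cases the true and truncated losses give the same answer. By induction over the queries, the true run coincides with the truncated run. Its output either has norm at least $\varrho$, or satisfies $|z_\ell|,|\zeta_J|<\delta/2$. ∎

Lemmas 1–4 prove Proposition 2.

### A.4 Completing the Proof of Theorem 1

Let $C_1=2400L_0$ and $\varepsilon_0\le1/(8C_1)$. Choose the power of two $Y\ge1$ so that

$$C_1\varepsilon\le\beta<2C_1\varepsilon.\tag{6}$$

For $L=L_0$ and $B=2$, this gives $\varepsilon LB\le\beta/1200$. Take $\ell=1$ and $h_0=2P^2$, and put

$$T_*=\min\Big\{\Big(\frac h{2P^2\beta^2}\Big)^{1/4},\ Y^{2^{M-2}},\ \Big(\frac\kappa{2L_0P}\Big)^{1/2}\Big\}.$$

Suppose that $T_*\ge P$, and let $T$ be the largest power of two not exceeding $T_*$. The instances of Proposition 2 have total dispersion at most $h/2+P^2\le h$ and condition number at most $\kappa$. They have $q+1\le M$ features, because $Y^{2^{M-1}}\ge T^2$. By averaging, every algorithm with fewer than $T$ rounds succeeds with probability at most $1/10$ on some instance. Hence $\mathcal R\ge T\ge T_*/2$.

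Suppose instead that $T_*<P$. The three scalar problems $\frac12(x-b)^2$ with $b\in\{-1,0,1\}$ have disjoint sets of acceptable outputs. No zero-round algorithm solves each of them with probability $1/2$. Hence $\mathcal R\ge1>T_*/P$.

In both cases $\mathcal R\ge T_*/P$, and (6) gives the theorem. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Joint Method

We have $\|x^*\|_n^2\le hn_{\min}$. With $t=\lceil2W\rceil$, facts (F1) and (F2) give

$$\|g\|_n^2\le8hn_{\min}/t^4\le\varepsilon^2n_{\min}.$$

This implies $\|g_m\|\le\varepsilon$ for every $m$.

Put $Q=\varepsilon^{-2^{M-2}}$. If Algorithm 1 stops at Line 1, the total dispersion is at most $M/\lambda_1=O_M(1/\varepsilon)$. The cost is then $O_M(\varepsilon^{-3/4})=O_M(Q)$. From now on, assume $n_M\le\lambda_1n_1$.

### B.2 Key Lemmas

**Lemma 5.** Let $k\ge2$, let $\|x_j\|\le a_j$ for all $j<k$, and put $x^\circ=(x_{<k},0)$. Then

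$$\Phi(x)\ge\Phi(x^\circ)-b_kn_k+\tfrac12\lambda_kn_k\|x_k\|^2.$$

In particular, $\Phi(x)\le\Phi(x^\circ)+n_k$ implies $\|x_k\|\le a_k$.

*Proof.* Let $\tilde F$ be the sum of the losses of the clients that involve some feature $m\ge k$. There are at most $Mn_k$ such clients, so $\tilde F$ is $Mn_k$-smooth in the unweighted norm.

For $m\ge k$ we have $\nabla_m\tilde F(x^*)=\nabla_mF(x^*)=0$. The tangent plane of $\tilde F$ at $x^*$ therefore takes the same value at $x$ and $x^\circ$. Convexity at $x$ and smoothness at $x^\circ$ give

$$F(x^\circ)-F(x)=\tilde F(x^\circ)-\tilde F(x)\le\tfrac12Mn_k\|x^\circ-x^*\|^2\le b_kn_k,$$

where we used $\|x^\circ-x^*\|^2\le4Ma_{k-1}^2$. Adding the regularizers proves the first claim. The second follows from $\|x_k\|^2\le2(b_k+1)/\lambda_k\le4b_k/\lambda_k=a_k^2$. ∎

**Lemma 6.** For $k\le p$, we have $\Phi(y^k)\le\min_{\mathcal X_k}\Phi+\tau n_k$, and $\|y_j^k\|\le a_j$ for $j\le k$. Moreover, every $x\in\mathcal Y$ with $\Phi(x)\le\Phi(y^p)$ satisfies $\|x_k\|\le a_k$ for all $k$.

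*Proof.* Consider first any $x$ with $\Phi(x)\le\min_{\mathcal X_1}\Phi+\tau n_1$. Comparing it with $(x^*_{<M},0)\in\mathcal X_1$ gives

$$\tfrac12\lambda_1n_1\|x_1\|^2\le\Phi(x)-F(x^*)\le\tfrac12n_M+\tfrac12M\lambda_1n_1+\tau n_1.$$

Since $n_M\le\lambda_1n_1$ and $\tau\le\lambda_1$, such an $x$ satisfies

$$\|x_1\|^2\le M+3\le a_1^2.\tag{7}$$

The initial gap of stage 1 is at most $F(0)-F(x^*)\le Mn_1/2\le b_Mn_1$. The halvings reduce it to at most $\tau n_1$, and (7) bounds $y_1^1$.

For $k\ge2$, induction and Lemma 5 bound the initial gap of stage $k$ by $b_kn_k\le b_Mn_k$. The halvings reduce it to at most $\tau n_k$. Since $(y^k_{<k},0)\in\mathcal X_k$, Lemma 5 gives $\|y_k^k\|\le a_k$.

Now let $x\in\mathcal Y$ with $\Phi(x)\le\Phi(y^p)$. Its blocks $k<p$ are already bounded, and (7) bounds $x_1$ if $p=1$. For $k\ge\max\{p,2\}$, the point $(x_{<k},0)$ lies in $\mathcal X_p$. Hence

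$$\Phi(x)\le\Phi(x_{<k},0)+\tau n_p\le\Phi(x_{<k},0)+n_k.$$

Lemma 5 and induction on $k$ finish the proof. ∎

### B.3 Completing the Proof of Theorem 2

Let $G$ be the gradient of $\Phi$ in $\|\cdot\|_n$, so that $G_k=g_k+\lambda_kx_k$. Let $\bar x$ minimize $\Phi$ on $\mathcal Y$, and put $\Gamma=\Phi(y^p)-\Phi(\bar x)$. By Lemma 6, we may apply Lemma 5 to $\bar x$ with $k=M$. Since $(\bar x_{<M},0)\in\mathcal X_p$, this gives

$$\Gamma\le\tau n_p+b_Mn_M\le2b_Mn_M.$$

**Released features.** By (F2) and $\lambda_M=\varepsilon^2/(16b_M)$,

$$\sum_{k\ge p}n_k\|G_k(\hat x)\|^2\le2\lambda_M\Gamma\le\varepsilon^2n_M/4.$$

Thus $\|G_k(\hat x)\|\le\varepsilon/2$ for $k\ge p$. The first inequality and $\lambda_M$-strong convexity also give $\Phi(\hat x)-\Phi(\bar x)\le\Gamma$. By Lemma 6, $\|\hat x_k\|\le a_k$ for all $k$.

**Frozen features.** Suppose $x'$ minimizes $\Phi$ on an affine subspace containing $x$. Then $G(x')$ is orthogonal to $x-x'$. The standard inequality for smooth convex functions [12, Theorem 2.1.5] gives, for the full gradient,

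$$\|G(x)-G(x')\|_n^2\le4(\Phi(x)-\Phi(x')).\tag{8}$$

Fix $k<p$. For $k<j\le p$ we have $y^{j-1}\in\mathcal X_j$, so $\Phi(y^j)\le\Phi(y^{j-1})+\tau n_j$. The point $y^p\in\mathcal X_k$ therefore has gap at most $M\tau n_k$ on $\mathcal X_k$. Block $k$ is free in $\mathcal X_k$, so (8) gives $\|G_k(y^p)\|\le2\sqrt{M\tau}$.

Applying (8) twice on $\mathcal Y$ gives $\|G(\hat x)-G(y^p)\|_n\le4\sqrt\Gamma$. The choice of $p$ ensures $n_M<\tau n_k$. Hence

$$\|G_k(\hat x)\|\le2\sqrt{M\tau}+4\sqrt{2b_M\tau}\le8\sqrt{b_M\tau}=\varepsilon/2.$$

For every $k$, we conclude that $\|g_k(\hat x)\|\le\varepsilon/2+\lambda_ka_k=\varepsilon$.

**Rounds.** The recursion for $a_k$ gives $1/\lambda_k=\Theta_M(\varepsilon^{-2^{k-1}})$. Line 4 thus costs $O_M(Q)$ rounds. Line 3 costs $O_M(\sqrt Q\log(2/\varepsilon))$ rounds, which is also $O_M(Q)$.

Statement 1 now follows from Theorem 1. Instances with fewer than $M$ features obey a smaller upper bound, with the joint method covering a single feature.

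For statement 2, take $\varepsilon_0\le\min\{c^2,1/4\}$. If $2^{M-2}\ge\log_2h$, then

$$(c/\varepsilon)^{2^{M-2}}\ge(\varepsilon^{-1/2})^{\log_2h}\ge\varepsilon^{-1/2}h/2\ge W.$$

Theorem 1 therefore matches the joint method. ∎

## Appendix C. Proof of Theorem 3

Put $V=W/\sqrt\kappa$, so that $V^4=h/(\kappa\varepsilon)^2$.

**Upper bound.** If $V\le1$, the joint method suffices. Otherwise, $\lceil\sqrt\kappa\rceil$ steps of (F1) leave a gap of at most $2hn_{\min}/\kappa=2V^4\kappa\varepsilon^2n_{\min}$. Next, $\lceil\log_2(2V^4)\rceil$ halvings, each costing $O(\sqrt\kappa)$ rounds, reduce it to $\kappa\varepsilon^2n_{\min}$. Finally, $\lceil2\sqrt\kappa\rceil$ steps of (F2) give $\|g\|_n^2\le\varepsilon^2n_{\min}$.

**Lower bound.** If $V\le P^2$, Theorem 1 gives $\Omega(W)$ rounds, and $W\ge\sqrt\kappa\log(1+V)$.

Suppose that $V>P^2$, and choose $\beta$ as in (6). Let $T$ be the largest power of two not exceeding $c'\sqrt\kappa$. Take the absolute constant $c'$ small enough that

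$$2L_0PT^2\le\kappa,\qquad2\beta^2T^4\le(\kappa\varepsilon)^2.$$

For large enough $\kappa_0$ we have $T\ge P$. The hypothesis $\kappa\varepsilon\ge1/h$ gives $V\le h^{3/4}$. Therefore

$$\frac h{\lceil\beta^2T^4\rceil}\ge\frac h{\max\{1,(\kappa\varepsilon)^2\}}=\min\{h,V^4\}\ge V.$$

With $\ell=\lfloor\frac12\log_PV\rfloor\ge1$, the instances of Proposition 2 have total dispersion at most $h$. Hence $\mathcal R\ge\ell T=\Omega(\sqrt\kappa\log(1+V))$. ∎

## Appendix D. Proof of Proposition 1

Let $\mathbf N$ be the operator that multiplies block $m$ by $n_m$, and let $\mathbf A=\mathbf N^{-1}\nabla^2F$. Then $g(x)=\mathbf A(x-x^*)$. Each block of $\mathbf Av$ is an average of blocks of the vectors $\nabla^2f_i\,v_{S(i)}$, so it has norm at most $\|v\|$. Hence $\|\mathbf A\|^2\le M$.

The function $\frac12\|g(x)\|^2$ is thus convex and $M$-smooth in the unweighted norm. It vanishes at $x^*$, and $\|x^*\|^2\le M$. Its gradient is

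$$\mathbf A^\top g(x)=\nabla F(\mathbf N^{-1}g(x))-\nabla F(0),$$

which costs two rounds once $\nabla F(0)$ is known. After $t=\lceil2M/\varepsilon\rceil$ steps of (F1) from $0$ in the unweighted norm, we have $\|g\|^2\le4M^2/t^2\le\varepsilon^2$. ∎
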